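\documentclass{svjour3}
\smartqed
\usepackage{amssymb, amsmath, enumerate}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\Sov}{\mathbf{H}^1_0(\Omega)}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Illusory Shapes via Monotone Iteration: Convergence, Stability and Exact Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We prove that the iterative algorithm of Jung and Shen [arXiv:1406.1265] for the variational illusory shape (VIS) model always converges, and we study what it computes. Their analysis gives energy descent, together with $\bL^2$ convergence on a subset under additional hypotheses on the iterates. We obtain convergence in $\mathbf{H}^1_0$ and $\bL^\infty$ on the whole domain without these hypotheses. Outside a locally finite set of values of the penalty weight, the convergence is geometric and the limit is a strict local minimum. As the transition width $\epsilon$ and the wider edge scale tend to zero, the algorithm retains every shape that satisfies the turn and corner conditions of the first-order contour model. Under explicit parameter conditions it recovers Kanizsa's Triangle, and every convex Kanizsa polygon, exactly in this limit. The number of iterations required has the sharp order $\epsilon^{-2}$.
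\keywords{Illusory Shapes \and Phase Transition \and Comparison Principle \and Convergence \and Exact Recovery}
\end{abstract}

\section{Introduction}\label{sec:intro}

Human observers often see boundaries at places where an image has no contrast. Such \emph{illusory contours and shapes} evoke measurable responses in the visual cortex~\cite{heydt}, and have long served as a test for theories of perceptual organization~\cite{murray}. The best known example is Kanizsa's Triangle, in which three notched disks suggest a white triangle lying on top of them.

Variational accounts of the phenomenon include subjective surfaces~\cite{sarti}, curvature-based level sets~\cite{zhuchan}, corner fusion~\cite{kang}, and gauge fields~\cite{citti}. In the first-order variational illusory contour (VIC) model of Jung and Shen~\cite{VIC}, a percept is a local minimum of a weighted length. Their variational illusory shape (VIS) model~\cite{VIS} replaces the contour by a phase field. Its global minimum is the empty percept, so its predictions depend on which critical point an algorithm selects.

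The algorithm of~\cite{VIS} solves one linear elliptic equation per step. The main result about it is that the energy decreases. Convergence of the fields is obtained only in $\bL^2$, on a set where they are assumed to stay positive, and under an assumed decay of the energy increments. It is left open whether the limit is a local minimum, whether it can be nonzero, and what shape it represents. We know of no later work settling these questions. The model and the known result are recalled in Section~\ref{sec:review}.

The current work removes the assumptions and addresses all three questions. In Section~\ref{sec:convergence} we prove unconditional convergence on the whole domain (Theorem~\ref{thm:conv}). We sharpen the energy inequality of~\cite{VIS} to a coercive identity, and then use the standard \L ojasiewicz--Simon argument~\cite{simon,merlet,abs}. A recent use of that argument for another scheme is~\cite{ferreri}.

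That argument does not exclude saddle points. In Section~\ref{sec:stability} we show that the limit is a nondegenerate local minimum for all penalty weights outside a locally finite set (Theorem~\ref{thm:stable}). The key is that the algorithm preserves order. Classical results for monotone systems concern generic initial states~\cite{hirsch,polacik}, whereas here the initial state is prescribed. We vary the weight instead, and use the turning-point analysis of Crandall and Rabinowitz~\cite{crandall}.

Section~\ref{sec:detection} shows that the algorithm detects the contours of the VIC model (Theorem~\ref{thm:detect}). It adapts the method of Modica~\cite{modica} and Kohn and Sternberg~\cite{kohn} to construct lower barriers. In Section~\ref{sec:kanizsa} we prove exact recovery of Kanizsa polygons, with matching upper and lower bounds on the order of the iteration count (Theorem~\ref{thm:exact}). The moving barriers used there are discrete-time relatives of those for the Allen--Cahn equation~\cite{chen,ess}. Section~\ref{sec:conclusion} concludes and states the limitations.

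\section{Phase Field Model and Algorithm of Jung and Shen}\label{sec:review}

Let $\Omega\subset\mR^2$ be a bounded convex domain. The configuration $Q\subset\Omega$ is the compact closure of a nonempty Lipschitz open set, possibly disconnected. Fix $\alpha,\beta>0$, and put $a=\alpha$ and $b=\alpha+\beta$. For a measurable weight $a\le G\le b$, a width $\epsilon>0$ and a penalty weight $\lambda\ge0$, the VIS energy on $\Sov$ is
\begin{equation}\label{eq:energy}
E_\epsilon[z]=\int_\Omega\Big[\frac\epsilon2|\nabla z|^2+\frac{z^2(1-z)^2}{2\epsilon}\Big]G\,dx+\frac{\lambda}{2\epsilon}\int_Qz^2\,dx .
\end{equation}
A nonzero local minimum is called an \emph{illusory phase field}, and $\{z>1/2\}$ is its \emph{illusory shape}. Write
\[
Lw=L_\lambda w=-\nabla\cdot(\epsilon^2G\nabla w)+(G+\lambda\chi_Q)w,
\]
and let $\cK$ be the set of measurable $z:\Omega\to[0,1]$. The algorithm is $z_{n+1}=Tz_n$, where $w=Tz=T_\lambda z\in\Sov$ is the unique weak solution of the linear equation
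\begin{equation}\label{eq:step}
Lw=Gz^2(3-2w).
\end{equation}
The standard initial guess is the \emph{null hypothesis} $z_0=1-\chi_Q$. Set $\rho_n=E_\epsilon[z_n]-E_\epsilon[z_{n+1}]$ and $z_{n+\frac12}=(z_n+z_{n+1})/2$. Theorem~4 and Proposition~5 of~\cite{VIS}, stated there for continuous $G$ and $\beta\ge\alpha$, give the following.

\begin{theorem}[Jung and Shen]\label{thm:old}
Starting from the null hypothesis, for $n\ge1$,
\[
\rho_n\ge\frac1\epsilon\int_\Omega G(z_{n+1}-z_n)^2\big(z_n+2z_{n+\frac12}(1-z_{n+\frac12})\big)\,dx .
\]
Suppose also that $\lim E_\epsilon[z_n]>0$, that $\sum\sqrt{\rho_n}<\infty$, and that $z_n\ge C>0$ on a set $S$ of positive measure for all large $n$. Then $z_n$ converges in $\bL^2(S)$.
\end{theorem}

We equip $\Sov$ with the norm $\|u\|^2=\langle Lu,u\rangle$, and denote the dual norm by $\|\cdot\|_*$. The rescaled energy
\[
\cE(z)=\epsilon E_\epsilon[z]=\tfrac12\|z\|^2+\int_\Omega G\big(\tfrac12z^4-z^3\big)\,dx
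\]
is a continuous polynomial on $\Sov$. With $f(z)=z(1-z)(1-2z)$, its derivative is
\[
\cF(z)=\cF_\lambda(z)=Lz-Gz^2(3-2z)=-\nabla\cdot(\epsilon^2G\nabla z)+Gf(z)+\lambda\chi_Qz .
\]
We use three standard facts for operators with bounded measurable coefficients~\cite[Ch.~8]{GT}. In two dimensions, $L^{-1}$ maps $\bL^2$ compactly into $\Sov$ and boundedly into $\bL^\infty$. By Harnack's inequality, a nonzero critical point in $\cK$ is positive in $\Omega$. The lowest Dirichlet eigenvalue of $L$ plus a bounded potential is simple and has a positive eigenfunction. Pointwise inequalities are understood almost everywhere.

\section{Order Preservation and Unconditional Convergence}\label{sec:convergence}

We begin with a comparison principle, which makes the method of sub- and supersolutions~\cite{sattinger} available for the algorithm.

\begin{proposition}\label{prop:compare}
Let $z\in\cK$ and $w\in\mathbf{H}^1(\Omega)\cap\cK$. If
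\begin{equation}\label{eq:super}
\cF(w)\ge G(z^2-w^2)(3-2w)
\end{equation}
weakly in $\Omega$, then $w\ge Tz$. If $w\in\Sov$ and the reverse inequality holds, then $w\le Tz$. Moreover, $T\cK\subset\cK$, and $T_\lambda z\le T_{\lambda'}z'$ whenever $z\le z'$ in $\cK$ and $\lambda\ge\lambda'$.
\end{proposition}
\begin{proof}
Eqn.~\eqref{eq:super} says that $(L+2Gz^2)(w-Tz)\ge0$. Testing with $(Tz-w)_+\in\Sov$ gives $w\ge Tz$. For the reverse case, test with $(w-Tz)_+$. The choices $w=1$ and $w=0$ show that $Tz\in\cK$. Finally, $w=T_{\lambda'}z'$ satisfies
\[
L_\lambda w\ge L_{\lambda'}w=Gz'^2(3-2w)\ge Gz^2(3-2w),
\]
which is Eqn.~\eqref{eq:super}. \qed
\end{proof}

The bound in Theorem~\ref{thm:old} degenerates where the phase is close to $0$. The exact energy loss does not.

\begin{proposition}\label{prop:identity}
For any $z_0\in\cK$ and $n\ge1$,
\[
\epsilon\rho_n=\tfrac12\|z_{n+1}-z_n\|^2+\int_\Omega G(z_{n+1}-z_n)^2\big(z_n^2+z_n+2z_{n+\frac12}(1-z_{n+\frac12})\big)\,dx .
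\]
\end{proposition}
\begin{proof}
Let $z=z_n$, $w=z_{n+1}$ and $h=w-z$. Since $\frac12\|z\|^2-\frac12\|w\|^2=\frac12\|h\|^2-\langle Lw,h\rangle$, Eqn.~\eqref{eq:step} gives
\[
\cE(z)-\cE(w)=\tfrac12\|h\|^2+\int_\Omega G\Big[w^3-z^3-3z^2h+2z^2wh-\tfrac12(w^4-z^4)\Big]dx .
\]
The bracket equals $h^2\big(w+2z-\frac12w^2-wz+\frac12z^2\big)$, which is the stated expression. \qed
\end{proof}

We need the \L ojasiewicz--Simon inequality in the following form~\cite[Theorem~1]{feehan}. Let $\cE$ be analytic on a Hilbert space, and let $z_*$ be a critical point whose Hessian is Fredholm of index zero. Then there are $\vartheta\in[\frac12,1)$ and $C>0$ such that, for $z$ near $z_*$,
\begin{equation}\label{eq:LS}
|\cE(z)-\cE(z_*)|^\vartheta\le C\|\cE'(z)\|_* .
\end{equation}
It applies here, since each Hessian of our $\cE$ is a compact perturbation of $L$.

\begin{theorem}[Unconditional Convergence]\label{thm:conv}
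For every $\epsilon>0$, $\lambda\ge0$ and $z_0\in\cK$, one has $\sum_{n\ge1}\sqrt{\rho_n}<\infty$. There are a critical point $z_\infty\in\cK$ of $E_\epsilon$ and an exponent $\gamma>0$ such that
\begin{equation}\label{eq:rate}
\|z_n-z_\infty\|+\|z_n-z_\infty\|_{\bL^\infty(\Omega)}=O(n^{-\gamma}).
\end{equation}
If the Hessian at $z_\infty$ is invertible, the left side is $O(q^n)$ for some $q<1$. Either $z_\infty\equiv0$, or $\{z_\infty>1/2\}$ has positive measure.
\end{theorem}
\begin{proof}
Let $e_n=\cE(z_n)-\lim_k\cE(z_k)$ and $d_n=\sqrt{2\epsilon\rho_n}=\sqrt{2(e_n-e_{n+1})}$. By Eqn.~\eqref{eq:step},
\[
\cF(z_{n+1})=G(z_n^2-z_{n+1}^2)(3-2z_{n+1}).
\]
Together with Proposition~\ref{prop:identity}, this gives
\[
\|\cF(z_{n+1})\|_*\le6\|z_{n+1}-z_n\|\le6d_n\to0 .
\]
The functions $Lz_n$, $n\ge1$, are bounded in $\bL^2$. Thus $(z_n)$ is precompact in $\Sov$, and its cluster set is a compact set of critical points with a common energy. Cover this set by finitely many neighborhoods on which Eqn.~\eqref{eq:LS} holds, and take the largest exponent. For large $n$ we get
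\begin{equation}\label{eq:LSn}
e_n^\vartheta\le Cd_{n-1}.
\end{equation}
If some $e_n=0$, the sequence is eventually constant. Otherwise, by concavity,
\[
e_n^{1-\vartheta}-e_{n+1}^{1-\vartheta}\ge\tfrac12(1-\vartheta)e_n^{-\vartheta}d_n^2\ge\frac{d_n^2}{C_1d_{n-1}} .
\]
Hence $2d_n\le d_{n-1}+C_1(e_n^{1-\vartheta}-e_{n+1}^{1-\vartheta})$, and summation yields
\[
\sum_{k\ge n}d_k\le d_{n-1}+C_1e_n^{1-\vartheta}\le C_2e_{n-1}^{1-\vartheta}.
\]
So $\sum\sqrt{\rho_n}<\infty$, and $z_n$ tends to a critical point $z_\infty$ with $\|z_n-z_\infty\|\le C_2e_{n-1}^{1-\vartheta}$.

By Eqn.~\eqref{eq:LSn}, $e_{n-1}-e_n\ge ce_n^{2\vartheta}$ for some $c>0$. For $\vartheta=\frac12$ the decay is geometric. For $\vartheta>\frac12$, the difference $e_n^{1-2\vartheta}-e_{n-1}^{1-2\vartheta}$ is bounded below by a positive constant. This follows from the mean value theorem when $e_{n-1}\le2e_n$, and is immediate otherwise. Thus $e_n=O(n^{-1/(2\vartheta-1)})$. If the Hessian at $z_\infty$ is invertible, Taylor's formula gives Eqn.~\eqref{eq:LS} there with $\vartheta=\frac12$. The rates pass to $\bL^\infty$ because
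\[
|L(z_{n+1}-z_\infty)|\le6b|z_n-z_\infty|+2b|z_{n+1}-z_\infty| .
\]
Finally, if $z_\infty\le\frac12$, then $f(z_\infty)\ge0$, and $\langle\cF(z_\infty),z_\infty\rangle=0$ forces $z_\infty\equiv0$. \qed
\end{proof}

\section{Convergence to Local Minima}\label{sec:stability}

The VIS model asks for local minima, and Theorem~\ref{thm:conv} only supplies critical points. Let $\mu(\lambda,z)$ be the lowest Dirichlet eigenvalue of the Hessian
\[
A(\lambda,z)=-\nabla\cdot(\epsilon^2G\nabla)+Gf'(z)+\lambda\chi_Q .
\]
It depends continuously on $(\lambda,z)\in\mR\times\bL^\infty$. If $\mu>0$, the Hessian is coercive on $\Sov$, since also $\langle Av,v\rangle\ge\|v\|^2-C\|v\|_{\bL^2}^2$. A critical point with $\mu>0$ is therefore a strict local minimum.

\begin{theorem}[Stability of the Limit]\label{thm:stable}
Fix $\Omega$, $Q$, $G$, $\epsilon$ and any $z_0\in\cK$, for instance the null hypothesis. Let $Z(\lambda)$ be the limit of the algorithm with penalty weight $\lambda$. Then
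\[
\Lambda=\{\lambda\ge0:\ \mu(\lambda,Z(\lambda))\le0\}
\]
has only finitely many points in each bounded interval. For every $\lambda\notin\Lambda$, the iterates converge geometrically, in $\Sov$ and in $\bL^\infty(\Omega)$, to a strict local minimum of $E_\epsilon$.
\end{theorem}
\begin{proof}
Only the first assertion remains to be proved. Suppose that a strictly monotone sequence $\lambda_k\in\Lambda$ tends to $\lambda_*<\infty$. By Proposition~\ref{prop:compare}, $Z$ is nonincreasing in $\lambda$. So $Z_k=Z(\lambda_k)$ converges monotonically to some $z_*\in\cK$, and $v_k=Z_k-z_*$ satisfies $(\lambda_*-\lambda_k)v_k\ge0$. The equation
\[
L_{\lambda_*}Z_k=GZ_k^2(3-2Z_k)+(\lambda_*-\lambda_k)\chi_QZ_k
\]
shows that $Z_k\to z_*$ in $\Sov\cap\bL^\infty$, and that $\cF_{\lambda_*}(z_*)=0$. Thus $\mu_k=\mu(\lambda_k,Z_k)\le0$ tends to $\mu_*=\mu(\lambda_*,z_*)\le0$. Since $\mu(\lambda,0)\ge a$, the fields $Z_k$ and $z_*$ are nonzero, and hence positive.

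Let $A=A(\lambda_*,z_*)$, and let $\varphi>0$ be its principal eigenfunction, normalized in $\bL^2$. Put $s_k=\int v_k\varphi$. Subtract the equations for $Z_k$ and $z_*$, and test with $\varphi$. As $v_k$ has one sign, the Taylor remainder is at most $C\|v_k\|_{\bL^\infty}|s_k|$ in absolute value. Therefore
\[
(\mu_*+o(1))\,s_k=(\lambda_*-\lambda_k)\int_QZ_k\varphi\,dx .
\]
The last integral is positive. It follows that $s_k\ne0$ and $\mu_*\ge0$. Consequently
\begin{equation}\label{eq:sign}
\mu_*=0,\qquad(\lambda_k-\lambda_*)/s_k<0 .
\end{equation}

Next consider the analytic map
\[
\Phi(\lambda,z)=\Big(\cF_\lambda(z),\ \int_\Omega(z-z_*)\varphi\,dx\Big)
\]
from $\mR\times\Sov$ to $\mathbf{H}^{-1}(\Omega)\times\mR$. Its derivative at $(\lambda_*,z_*)$ is $(t,v)\mapsto(Av+t\chi_Qz_*,\int v\varphi)$, which is Fredholm of index zero. It is injective: testing the first component with $\varphi$ gives $t=0$, and then $v\in\ker A=\mR\varphi$ must vanish. By the analytic inverse function theorem, the zeros of $\cF$ near $(\lambda_*,z_*)$ form an analytic curve $(\ell(s),\zeta(s))=\Phi^{-1}(0,s)$, with $\zeta'(0)=\varphi$. For large $k$ one has $(\lambda_k,Z_k)=(\ell(s_k),\zeta(s_k))$.

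In particular $\ell$ is not constant, so $s\ell'(s)/(\ell(s)-\lambda_*)$ tends to a positive integer as $s\to0$. By Eqn.~\eqref{eq:sign}, $\ell'(s_k)<0$ for large $k$. Let $\varphi_k>0$ be the normalized principal eigenfunction of $A(\lambda_k,Z_k)$. Differentiating $\cF_{\ell(s)}(\zeta(s))=0$ and testing with $\varphi_k$, we obtain
\[
\mu_k\int_\Omega\zeta'(s_k)\varphi_k\,dx=-\ell'(s_k)\int_QZ_k\varphi_k\,dx>0 .
\]
The $\varphi_k$ are bounded in $\Sov$, and each of their $\bL^2$ cluster points is a nonnegative normalized element of $\ker A$. Thus $\varphi_k\to\varphi$ in $\bL^2$, and the integral on the left tends to $1$. This gives $\mu_k>0$, a contradiction. \qed
\end{proof}

\section{The Null Hypothesis and Detection of Illusory Contours}\label{sec:detection}

We now turn to the shape of the limit. From here on, $z_0=1-\chi_Q$, and $G$ is the \emph{canyon function} of~\cite{VIS}:
\begin{equation}\label{eq:canyon}
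G=\alpha+\beta g(|\nabla\chi_{Q,\sigma}|),\qquad\chi_{Q,\sigma}=\eta_\sigma*\chi_Q .
\end{equation}
Here $\eta_\sigma=\sigma^{-2}\eta(\cdot/\sigma)$, where $\eta\ge0$ is a smooth, radial, radially nonincreasing mollifier supported in the unit disk. The function $g$ is Lipschitz and nonincreasing, with $g(0)=1$ and $g(\infty)=0$. Both $e^{-p^2}$ and $1/(1+p^2)$ qualify. We let $\epsilon\to0$, with $\sigma=\sigma(\epsilon)$ satisfying
\begin{equation}\label{eq:regime}
\sigma\to0,\qquad\epsilon/\sigma\to0 .
\end{equation}
Besides $a\le G\le b$, this section uses only two properties of $G$:
\begin{enumerate}[(G1)]
\item $G\to b$ uniformly on compact subsets of $\Omega\setminus\partial Q$;
\item for almost every $y\in\partial Q$ and every $M>0$, $\sup_{B_{M\epsilon}(y)}G\to a$.
\end{enumerate}
The first is clear. For the second, at almost every $y\in\partial Q$ the sets $(Q-y)/\sigma$ converge locally in measure to a half-plane $\Pi$. Hence $\sigma\nabla\chi_{Q,\sigma}(y+\sigma\xi)\to(\nabla\eta*\chi_\Pi)(\xi)$ locally uniformly in $\xi$. The limit is nonzero at $\xi=0$, so $|\nabla\chi_{Q,\sigma}|\to\infty$ uniformly on $B_{M\epsilon}(y)$.

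Let $G_0=a$ on $\partial Q$ and $G_0=b$ elsewhere. The VIC energy of a contour $\Gamma$ is then $\int_\Gamma G_0\,ds$.

\begin{definition}\label{def:anchored}
Let $\Gamma\subset\Omega$ be a Jordan curve without cusps, enclosing a domain $S\subset\Omega\setminus Q$. Suppose that $\Gamma$ consists of finitely many \emph{real} $C^2$ arcs contained in $\partial Q$ and \emph{imaginary} line segments meeting $\partial Q$ only at their endpoints. We call $S$ \emph{anchored} if:
\begin{enumerate}[(i)]
\item no two imaginary segments share an endpoint;
\item $a/b<\cos\phi$ at each junction of a real arc and an imaginary segment, where $\phi\in[0,\pi)$ is the angle by which the tangent turns;
\item $a/b<\sin(\theta/2)$ at each corner between real arcs with interior angle $\theta<\pi$.
\end{enumerate}
\end{definition}

These conditions come from the stability analysis in~\cite{VIC}. Suppose that a contour satisfies the structural hypotheses of the characterization theorem there (see also~\cite[Theorem~1]{VIS}) and encloses a domain outside $Q$. Then that domain is anchored for all sufficiently small $a/b$. The hypothesis on idle angles is not needed here.

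Given an anchored $S$, replace each imaginary segment by a nearly flat circular arc with the same endpoints, bulging into $S$. We call the resulting Lipschitz domain $S'\subset S$ an \emph{indentation} of $S$. We take the arcs so flat that they are disjoint and (ii) still holds. They can also be chosen so that $S'$ contains any given compact subset of $S$.

The next result says that removing a small set from $S'$ increases the VIC energy. We use the standard theory of $BV$ functions~\cite{AFP}. Boundary values are inner traces.

\begin{proposition}\label{prop:isolated}
Let $S'$ be an indentation of an anchored domain. There are $\kappa,\delta_0>0$ such that every set $V\subset S'$ of finite perimeter with $|V|\le\delta_0$ satisfies
\begin{equation}\label{eq:isolated}
b\,|D\chi_V|(S')-\int_{\partial S'}G_0\chi_V\,ds\ge\kappa|V| .
\end{equation}
\end{proposition}
\begin{proof}
Let $\nu$ be the outer normal of $S'$. We first prove local inequalities for nonnegative $v\in BV(S')$ vanishing outside a compact subset of a suitable open set $U$.

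For a closed imaginary arc on a circle with center $c$, take $X=-b(x-c)/|x-c|$. Then $X\cdot\nu=b$ on the arc. By (ii), $X\cdot\nu>a$ on the adjacent real arcs near the junctions. Also $\nabla\cdot X=-b/|x-c|$. On a small neighborhood $U$ of the arc, the Gauss--Green formula gives
\begin{equation}\label{eq:loc1}
\int_{\partial S'}G_0v\,ds\le b\,|Dv|(S')-3\kappa\int_{S'}v\,dx
\end{equation}
for some $\kappa>0$. We choose these finitely many neighborhoods to be disjoint, with a common $\kappa$.

Every other point $y\in\partial S'$ has a neighborhood $U$ on which
\begin{equation}\label{eq:loc2}
\int_{\partial S'}G_0v\,ds\le b'\,|Dv|(S')\qquad\text{for some }b'<b .
\end{equation}
Indeed, let $\theta$ be the interior angle at $y$. If $\theta\le\pi$, apply the Gauss--Green formula to a constant field along the outer bisector, of length slightly larger than $a/\sin(\theta/2)<b$. If $\theta>\pi$, cut $S'\cap U$ along the inner bisector. On each piece use the constant field $b'\nu_i$, where $a<b'<b$ and $\nu_i$ is the outer normal at $y$ of the real arc bounding that piece. Its outward normal component on the cut is $-b'\cos(\theta/2)>0$, so that boundary term can be dropped. Adding the two inequalities gives Eqn.~\eqref{eq:loc2}. It also holds trivially for $U=S'$.

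Take a finite cover of $\overline{S'}$ by these sets, with a common $b'$. Let $0\le\psi_k\le1$ be a smooth subordinate partition of unity on $\overline{S'}$, and let $\psi$ be the sum of the $\psi_k$ belonging to imaginary arcs. For any nonnegative $v\in BV(S')$, apply the local inequalities to $\psi_kv$ and add them. This gives
\[
\int_{\partial S'}G_0v\,ds\le\int_{S'}(b-m)\,d|Dv|+\int_{S'}hv\,dx,
\]
where
\[
m=(b-b')(1-\psi),\qquad h=b\sum_k|\nabla\psi_k|-3\kappa\psi .
\]
At a point of $\overline{S'}$ where $m=0$, every $\psi_k$ equals $0$ or $1$. There all the gradients vanish, and $h=-3\kappa$. By compactness, $h\le Cm-2\kappa$ on $\overline{S'}$ for some $C$. So the left side of Eqn.~\eqref{eq:isolated} is at least
\[
\int_{S'}m\,d|D\chi_V|-C\int_Vm\,dx+2\kappa|V| .
\]
By the embedding $BV(S')\subset\bL^2(S')$,
\[
\int_Vm\,dx\le|V|^{1/2}\|m\chi_V\|_{\bL^2}\le C_1|V|^{1/2}\Big(\int_{S'}m\,d|D\chi_V|+|V|\Big).
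\]
It suffices to choose $\delta_0$ with $CC_1\delta_0^{1/2}\le\min(1,\kappa)$. \qed
\end{proof}

\begin{theorem}[Detection]\label{thm:detect}
Let $S$ be anchored and let $K\subset S$ be compact. In the limit~\eqref{eq:regime},
\[
\inf_{\lambda\ge0}\ \inf_{0\le n\le\infty}\ \inf_Kz_n\longrightarrow1 .
\]
\end{theorem}
\begin{proof}
It suffices to treat a disk $B_\varrho$ whose closed concentric double $\overline B_{2\varrho}$ lies in $S$. Choose an indentation $S'\supset\overline B_{2\varrho}$, and put $J=\int_{\partial S'}G_0\,ds$. By the direct method, $E_\epsilon$ has a minimizer $u_\epsilon$ in the closed convex set
\[
\mathcal A=\Big\{u\in\Sov:\ 0\le u\le\chi_{S'},\ \int_{S'}(1-u)\,dx\le\delta_0\Big\}.
\]
The penalty term vanishes on $\mathcal A$, so $u_\epsilon$ can be chosen independently of $\lambda$.

\emph{Step 1: the energy of $u_\epsilon$.} Fix $\tau>0$. Truncating the logistic profile gives $M>0$ and a Lipschitz function $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=0$, $\omega=1$ on $[M,\infty)$, and
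\[
\frac12\int_0^M\big(\omega'^2+\omega^2(1-\omega)^2\big)\,dt\le\frac16+\tau .
\]
The field $\omega(\dist(x,\mR^2\setminus S')/\epsilon)$ lies in $\mathcal A$ for small $\epsilon$. Its transition layer is covered by normal strips of width $M\epsilon$ along the arcs, and by disks of radius $M\epsilon$ at their endpoints. The disks contribute $O(\epsilon)$ to the energy. By normal coordinates, (G2) and dominated convergence, the strips contribute at most $(\frac16+\tau)J+o(1)$. Since $\tau$ is arbitrary,
\begin{equation}\label{eq:limsup}
\limsup6E_\epsilon[u_\epsilon]\le J .
\end{equation}

Put $v_\epsilon=1-3u_\epsilon^2+2u_\epsilon^3$. Young's inequality gives $6E_\epsilon[u_\epsilon]\ge\int G|\nabla v_\epsilon|$, and we also have $\int u_\epsilon^2(1-u_\epsilon)^2=O(\epsilon)$. By $BV$ compactness, every sequence $\epsilon\to0$ has a subsequence along which $u_\epsilon\to\chi_{S'\setminus V}$ and $v_\epsilon\to v=1-\chi_{S'\setminus V}$ in $\bL^1$. Here $V\subset S'$ has finite perimeter and $|V|\le\delta_0$. For each open $U\subset\Omega$,
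\begin{equation}\label{eq:liminf}
\liminf\int_UG|\nabla v_\epsilon|\,dx\ge\int_UG_0\,d|Dv| .
\end{equation}
To see this, write $G=a+(G-a)$. Use lower semicontinuity on $U$ for the first term. For the second, use it together with (G1) on open sets compactly contained in $U\setminus\partial Q$.

For $U=\Omega$, Proposition~\ref{prop:isolated} shows that the right side of Eqn.~\eqref{eq:liminf} is
\[
b\,|D\chi_V|(S')+\int_{\partial S'}G_0(1-\chi_V)\,ds\ge J+\kappa|V| .
\]
By Eqn.~\eqref{eq:limsup}, $|V|=0$. Thus the whole family $u_\epsilon$ tends to $\chi_{S'}$ in $\bL^1$. Taking $U=\Omega\setminus\overline B_{2\varrho}$ in Eqn.~\eqref{eq:liminf}, and comparing again with Eqn.~\eqref{eq:limsup}, we obtain
\begin{equation}\label{eq:W11}
\int_{B_{2\varrho}}(v_\epsilon+|\nabla v_\epsilon|)\,dx\to0 .
\end{equation}

\emph{Step 2: uniform convergence.} Fix $\tau\in(0,\frac12)$. By Eqn.~\eqref{eq:W11} and Fubini's theorem, there are radii $t=t(\epsilon)\in(\varrho,2\varrho)$ such that the $W^{1,1}(\partial B_t)$ norm of $v_\epsilon$ tends to zero. So does its supremum on that circle. Hence $u_\epsilon\ge1-\tau$ on $\partial B_t$ for small $\epsilon$.

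Inside $B_t$, replace $u_\epsilon$ by $\max(u_\epsilon,1-u_\epsilon,1-\tau)$. The new field belongs to $\mathcal A$. Neither the potential nor the modulus of the gradient increases, and the gradient becomes zero on $B_t\cap\{\tau<u_\epsilon<1-\tau\}$. By minimality, $\nabla u_\epsilon$ already vanishes on that set. Thus $\min(\max(u_\epsilon,\tau),1-\tau)$ is constant in $B_t$, and equals its boundary value $1-\tau$. This proves that $u_\epsilon\to1$ uniformly on $B_\varrho$.

\emph{Step 3: comparison.} Write $u=u_\epsilon$ and $\xi=(u-Tu)_+$, so that $0\le\xi\le u$. For small $\epsilon$ the integral constraint in $\mathcal A$ is inactive, by Step~1. Then $u-t\xi\in\mathcal A$ for small $t>0$. Minimality and Eqn.~\eqref{eq:step} give
\[
0\ge\langle\cF(u),\xi\rangle=\langle(L+2Gu^2)(u-Tu),\xi\rangle\ge\|\xi\|^2 .
\]
Hence $Tu\ge u$, for every $\lambda\ge0$. Since $z_0=1-\chi_Q\ge u$, Proposition~\ref{prop:compare} yields $z_n\ge u$ for all $n$. Step~2 completes the proof. \qed
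\end{proof}

In particular, suppose that $Q$ admits an anchored domain and that $\epsilon$ is small. By Theorems~\ref{thm:stable} and~\ref{thm:detect}, for every $\lambda\notin\Lambda$ an illusory phase field exists, and the algorithm converges to one geometrically.

\section{Exact Recovery of Kanizsa's Examples}\label{sec:kanizsa}

It remains to show that the algorithm rejects the pixels outside the illusory shape. For $0<\delta\le1$, define
\[
p(t)=\frac{1+\delta}{1+\delta e^{-(1+\delta)t}},\qquad\bar p=\min(p,1).
\]
Then $p(0)=1$ and $p'=p(1+\delta-p)$. Direct computation gives
\begin{equation}\label{eq:profile}
f(p)-p''=\delta(1+2\delta)p-3\delta p',\qquad0<p'\le2p,\qquad\bar p(t)\le\frac2\delta e^t .
\end{equation}
Moreover $|p''|\le2p'$, and so
\begin{equation}\label{eq:shift}
\tfrac12p'(t)\le p'(t+s)\le2p'(t)\qquad\text{for }|s|\le\tfrac14 .
\end{equation}

\begin{proposition}\label{prop:clear}
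Let $\Omega\subset B_R(c)$, $0<r<R$ and $\epsilon\le R$. Put $e=(x-c)/|x-c|$. Suppose that $G$ is Lipschitz and
\begin{equation}\label{eq:outward}
2\epsilon\,e\cdot\nabla G+\lambda\chi_Q\ge0\qquad\text{in }\Omega\setminus B_r(c).
\end{equation}
Then for all $n\ge15R^2/\epsilon^2$,
\[
z_n(x)\le\frac{30R}{\epsilon}\exp\Big(-\frac{|x-c|-r}{\epsilon}\Big).
\]
\end{proposition}
\begin{proof}
Take $\delta=\epsilon/(15R)$, and set
\[
r_n=\max(r,R-n\delta\epsilon),\qquad w_n=\bar p\big((r_n-|x-c|)/\epsilon\big).
\]
We check Eqn.~\eqref{eq:super} for $z=w_n$ and $w=w_{n+1}$. Inside $B_{r_{n+1}}(c)$ both fields equal $1$, and $\cF(w)=\lambda\chi_Q\ge0$. On the circle, the radial derivative of $w$ jumps downward, which adds a nonnegative measure to $\cF(w)$. Outside the circle, evaluate $p$ at $(r_{n+1}-|x-c|)/\epsilon$. By Eqns.~\eqref{eq:profile} and~\eqref{eq:outward},
\begin{align*}
\cF(w)&=G\big(f(p)-p''\big)+\frac{\epsilon Gp'}{|x-c|}+\epsilon p'\,e\cdot\nabla G+\lambda\chi_Qp\\
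&\ge Gp'\Big(\frac\epsilon R-3\delta\Big)+\frac{p'}2\big(2\epsilon\,e\cdot\nabla G+\lambda\chi_Q\big)\ \ge\ 12\delta Gp' .
\end{align*}
On the other hand, Eqn.~\eqref{eq:shift} gives $0\le z-w\le2\delta p'$ there. Hence $G(z^2-w^2)(3-2w)\le12\delta Gp'$, and Eqn.~\eqref{eq:super} holds.

Thus $w_{n+1}\ge Tw_n$. Since $w_0=1$ on $\Omega$, induction gives $z_n\le w_n$. For $n\ge15R^2/\epsilon^2$ one has $r_n=r$, and the last bound in Eqn.~\eqref{eq:profile} applies. \qed
\end{proof}

For an arbitrary $Q$, Eqn.~\eqref{eq:outward} holds whenever $B_r(c)$ contains the $\sigma$-neighborhood of $Q$. The computed shape is therefore asymptotically confined to the convex hull of $Q$. The next result shows that rejection cannot take fewer than order $\epsilon^{-2}$ steps.

\begin{proposition}\label{prop:slow}
For each $\varrho>0$ there are $c_0,\epsilon_0>0$ with the following property. If $\epsilon\le\epsilon_0$, and $G=b$ on a disk $B_{4\varrho}(c)\subset\Omega\setminus Q$, then
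\[
z_n\ge1-\frac2\epsilon e^{-\varrho/\epsilon}\quad\text{on }B_\varrho(c),\qquad\text{for }n\le c_0\epsilon^{-2}.
\]
\end{proposition}
\begin{proof}
Choose a $C^2$ function $d$ with $|\nabla d|\le1$, such that $d=|x-c|$ outside $B_\varrho(c)$ and $d\le\varrho$ inside. The constant $M=3+\sup|\Delta d|$ can be taken to depend only on $\varrho$. Let $\delta=\epsilon$ and $\tau=2M^2\epsilon$, and set
\[
r_n=3\varrho-n\tau\epsilon,\qquad u_n=1-\bar p\big((d-r_n)/\epsilon\big)
\]
for as long as $r_n\ge2\varrho$. This means $n\le c_0\epsilon^{-2}$, with $c_0=\varrho/(2M^2)$. Then $u_n\in\Sov$ and $u_0\le z_0$. Take $\epsilon$ so small that $\tau\le\frac14$ and $p(-\varrho/\epsilon)<\frac12$.

By Proposition~\ref{prop:compare} and Eqn.~\eqref{eq:profile}, it suffices to show that $u=u_{n+1}$ satisfies
\begin{equation}\label{eq:sub}
\cF(u)\le G(u_n^2-u^2)(3-2u).
\end{equation}
The right side is nonnegative. The left side vanishes where $d>r_{n+1}$, and its singular part on $\{d=r_{n+1}\}$ is nonpositive. In the remaining region, evaluate $p$ at $(d-r_{n+1})/\epsilon$. Note that $f(1-p)=-f(p)$, and that $p''>0$ wherever $|\nabla d|<1$. Therefore
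\[
\cF(u)/b=p''|\nabla d|^2+\epsilon p'\Delta d-f(p)\le\epsilon(Mp'-p)=\epsilon p\big(M(\epsilon+u)-1\big).
\]
Since $M\epsilon\le\frac12$, this is nonpositive where $u\le1/(2M)$. Elsewhere, Eqn.~\eqref{eq:shift} gives
\[
(u_n^2-u^2)(3-2u)\ge2u(u_n-u)\ge\frac{\tau p'}{2M}=\epsilon Mp' .
\]
So Eqn.~\eqref{eq:sub} holds in both cases. \qed
\end{proof}

Let $P$ be an open convex polygon with vertices $y_j$ and smallest interior angle $\theta_{\min}$. Let $D_j\subset\Omega$ be pairwise disjoint closed disks centered at the $y_j$, each meeting only the two sides adjacent to its center. We call $Q=\bigcup_jD_j\setminus P$ a \emph{Kanizsa configuration} for $P$.

\begin{theorem}[Exact Recovery]\label{thm:exact}
Let $Q$ be a Kanizsa configuration for $P$, let $G$ be given by Eqn.~\eqref{eq:canyon}, and suppose that
\begin{equation}\label{eq:threshold}
\frac{\alpha}{\alpha+\beta}<\sin\frac{\theta_{\min}}2 .
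\end{equation}
Consider the limit~\eqref{eq:regime} with $2\epsilon\|\nabla G\|_{\bL^\infty}\le\lambda$. (For fixed $\lambda>0$, it suffices that $\sigma\to0$ and $\epsilon=o(\sigma^2)$.) For each $s>0$ there are constants $c_s,C_s>0$, independent of $\epsilon$, such that:
\begin{enumerate}[(a)]
\item $z_n\to\chi_P$ uniformly on $\{x\in\Omega:\dist(x,\partial P)\ge s\}$, and uniformly over $C_s\epsilon^{-2}\le n\le\infty$;
\item $z_n\to1$ uniformly on $\{x\in\Omega:\dist(x,Q\cup\partial\Omega)\ge s\}$, and uniformly over $n\le c_s\epsilon^{-2}$.
\end{enumerate}
In particular, the computed shape $\{z_\infty>1/2\}$ converges to $P$ in measure and in Hausdorff distance, and the iteration count has the exact order $\epsilon^{-2}$.
\end{theorem}
\begin{proof}
The parenthetical remark follows from $\|\nabla G\|_{\bL^\infty}\le C\sigma^{-2}$. Part (b) is Proposition~\ref{prop:slow} with $\varrho=s/5$. For (a), all junction turns of $\partial P$ are zero, so $P$ is anchored by Eqn.~\eqref{eq:threshold}. Theorem~\ref{thm:detect} settles the points inside $P$.

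For the outside, we first observe a monotonicity property of a mollified disk. Let $D$ be a disk of radius $r_0>\sigma$, and write $\eta_\sigma(x)=k(|x|)$. At distance $\ell\ge r_0$ from its center, the divergence theorem gives
\[
|\nabla(\eta_\sigma*\chi_D)|=r_0\int_{-\pi/2}^{\pi/2}k\Big(\sqrt{\ell^2+r_0^2-2\ell r_0\cos\phi}\Big)\cos\phi\,d\phi .
\]
The other half of the circle is at distance greater than $\sigma$ and does not contribute. The right side is nonincreasing in $\ell\ge r_0$.

Fix a side of $P$, with midpoint $y$ and outer normal $\nu$. Let $d_\Omega$ be the diameter of $\Omega$. For $0<h<d_\Omega/2$, put
\[
H_h=\{x\in\Omega:\ (x-y)\cdot\nu>h\}.
\]
Take $\sigma$ smaller than $h$, than all the radii, and than half of each gap between the disks. Near any point of $H_h$, the function $\chi_{Q,\sigma}$ then coincides with $\eta_\sigma*\chi_{D_j}$ for a single $j$. A point of $H_h\setminus Q$ lies outside all the disks. Since $g$ is nonincreasing, at almost every such point $\nabla G(x)$ is a nonnegative multiple of some $x-y_j$.

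Now set
\[
t=d_\Omega^2/h,\qquad c=y-t\nu,\qquad r=t+2h,\qquad R=t+d_\Omega .
\]
Then $\Omega\subset B_R(c)$. If $x\in\Omega\setminus H_h$, then $|x-c|^2\le d_\Omega^2+2th+t^2<r^2$. So $\Omega\setminus B_r(c)\subset H_h$. By convexity, $(y_j-y)\cdot\nu\le0$ for every $j$. Hence, for $x\in H_h$,
\[
(x-c)\cdot(x-y_j)=(x-y)\cdot(x-y_j)+t\,\nu\cdot(x-y_j)\ge-d_\Omega^2+th=0 .
\]
This proves Eqn.~\eqref{eq:outward} outside $Q$. On $Q$ it follows from $2\epsilon\|\nabla G\|_{\bL^\infty}\le\lambda$. If $(x-y)\cdot\nu\ge3h$, then $|x-c|\ge r+h$, and Proposition~\ref{prop:clear} gives
\[
z_n(x)\le\frac{30R}\epsilon e^{-h/\epsilon}\qquad\text{for }n\ge15R^2\epsilon^{-2}.
\]
Finally, $\overline P$ is the intersection of the half-planes of its sides. For small enough $h=h(s)$, every $x\in\Omega$ with $\dist(x,P)\ge s$ thus satisfies $(x-y)\cdot\nu\ge3h$ for some side. This proves (a), with $C_s=15R^2$. \qed
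\end{proof}

For the equilateral Kanizsa Triangle, Eqn.~\eqref{eq:threshold} reads $\beta>\alpha$. The values $\alpha=0.1$ and $\beta=1$ used in~\cite{VIS} cover all convex polygons whose angles are at least $11^\circ$. The threshold is the natural one for the VIC model: cutting off a corner of angle $\theta$ at distance $t$ from its vertex changes the contour energy by $2t\,(b\sin(\theta/2)-a)$.

\section{Conclusion}\label{sec:conclusion}

The algorithm of Jung and Shen converges from every initial phase field with values in $[0,1]$. Except for a locally finite set of penalty weights, it converges geometrically to a strict local minimum. Started from the null hypothesis, it retains every anchored shape in the thin-interface limit. Under the conditions of Theorem~\ref{thm:exact}, it recovers convex Kanizsa polygons in order $\epsilon^{-2}$ steps, and this order cannot be lowered.

Several limitations remain. The rate constants in Theorems~\ref{thm:conv} and~\ref{thm:stable} are not explicit, and may depend on $\epsilon$. Theorems~\ref{thm:detect} and~\ref{thm:exact} require the transition layer to be thin relative to the canyon, and spatial discretization is not treated. We prove that the threshold~\eqref{eq:threshold} is sufficient for the phase-field model, and do not claim that it is necessary. For a general configuration, the computed shape is only located between the anchored domains and the convex hull of $Q$.

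\end{document}
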